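\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\stend}{{\hfill $\square$}}
\newcommand{\prend}{{\hfill $\blacksquare$}}

\begin{document}

\title{On the convergence of linear Mann iterations in Banach spaces: Strict pseudocontractiveness is needed exactly up to a horizon set by the step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
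We study the Mann iteration $x(k+1)=(1-\alpha_k)x(k)+\alpha_k Ax(k)$, with vanishing and non-summable step sizes, for a bounded linear operator $A$ on a Banach space. For matrices, Belgioioso, Fabiani, Blanchini and Grammatico proved that it converges if and only if $A$ is strictly pseudocontractive. We show that on $\ell^2$ this equivalence fails for every choice of step sizes, and we find the condition that replaces it: the iterations with constant step size must be uniformly bounded up to an explicit finite horizon. For nonincreasing step sizes, this condition and the convergence of the continuous-time flow are together necessary and sufficient. The second requirement is redundant if the space is reflexive and $\sum_k\alpha_k^2=\infty$. We also obtain dimension-free overshoot bounds, the optimal rate of the residual, and an exact test for when one sequence of step sizes can replace another. As applications, we compute sharp step-size thresholds for consensus on large signed networks and for zero-sum games.
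\end{abstract}

\section{Introduction}

Vanishing step sizes let a distributed algorithm run without knowledge of the spectrum of the operator that drives it. For linear dynamics in $\R^N$, their effect is described by a theorem of Belgioioso, Fabiani, Blanchini and Grammatico \cite[Th.~2]{bfbg}: the Mann iteration converges if and only if the matrix is strictly pseudocontractive, whichever vanishing, non-summable step sizes are used. That theorem rests on the Jordan form. It does not apply when the state is a function or an infinite sequence, and it does not say whether the transients stay bounded as a network grows.

Later work has treated polytopic uncertainty \cite{fabiani} and other averaging schemes. In particular, Epperlein and Wirth \cite{ew} reprove the asymptotic stability version of the theorem for matrices, show that the spectrum may not decide stability if the step sizes do not vanish, and determine the stability regions of moving-average iterations. In infinite dimension, the convergence results for the Mann iteration that we know of give \textit{sufficient} conditions. They assume that the operator, or a fixed relaxation of it, is nonexpansive or power bounded \cite{dotson,reich,csv}. A recent one, by Bartz, Bauschke and Gao \cite{bbg}, gives strong convergence for linear nonexpansive operators on Hilbert spaces if $\alpha_k\in[0,1]$ and $\sum_k\alpha_k(1-\alpha_k)=\infty$. For constant step sizes, the closest characterization is due to Dungey \cite{dungey}. He showed that the proper convex combinations of the identity with a power-bounded operator are the power-bounded $T$ with $\|T^n(I-T)\|=O(n^{-1/2})$, and related this to an $O(t^{-1/2})$ estimate in continuous time.

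In this paper, we look for \textit{necessary and sufficient} conditions for a \textit{given} sequence of vanishing step sizes, assuming only that the operator is linear and bounded. In contrast with the matrix case, the answer depends on the step sizes. It always includes operators of which no relaxation is nonexpansive in any equivalent norm.

Our main result (Section \ref{sec:main}) replaces strict pseudocontractiveness by a finite-horizon version of it, with a horizon given by a formula in the step sizes. The result is quantitative, with absolute constants, so it also strengthens \cite[Th.~2]{bfbg} for matrices. The key tool is an inequality that compares two different step-size profiles (Section \ref{sec:tools}). The proofs are in Section \ref{sec:proofs}, the applications in Section \ref{sec:app}, and Section \ref{sec:concl} states what remains open.

\textit{Notation}: $\N=\{0,1,\dots\}$, $j$ is the imaginary unit and $(s)_+:=\max\{s,0\}$. $X$ is a real or complex Banach space, and $\|\cdot\|$ is its norm or the induced operator norm. For an operator, $\fix$, $\ran$ and $\Lambda$ denote the fixed points, the range and the spectrum. The space $\ell^2$ is complex, and can also be regarded as a real Hilbert space. We write $f\asymp g$ if $C^{-1}g\le f\le Cg$ for some constant $C>0$.

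\section{Mathematical definitions}\label{sec:def}

\subsection{Discrete-time linear systems and their step sizes}

Let $A\neq I$ be a bounded linear operator on $X$, and set
\[
B:=I-A,\qquad b:=\|B\|,\qquad A_a:=I-aB .
\]
We study the Mann iteration
\begin{equation}\label{eq:mann}
x(k+1)=(1-\alpha_k)x(k)+\alpha_kAx(k),
\end{equation}
whose solution is $x(n)=\Phi_nx(0)$, with $\Phi_n:=\prod_{k<n}A_{\alpha_k}$. The \textit{flow} is the system $\dot x=Ax-x$, whose solution is $e^{-tB}x(0)$. The step sizes are as in \cite{bfbg}.

\smallskip
\begin{assumption}[Mann sequence]
The sequence $\alpha=(\alpha_k)_{k\in\N}$ is positive, tends to $0$, and has infinite sum. \stend
\end{assumption}
\smallskip

Let $t_n:=\sum_{k<n}\alpha_k$. The \textit{profile} of $\alpha$ is the step function $\alpha(u):=\alpha_k$ for $u\in[t_k,t_{k+1})$. We set
\[
S_\alpha(t):=\int_0^t\alpha(u)\,du,\quad\text{so that}\quad S_\alpha(t_n)=\sum_{k<n}\alpha_k^2 .
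\]
We denote by $\alpha^*$ the nonincreasing rearrangement of $\alpha$, which is again a Mann sequence. A \textit{tail} of $\alpha$ is a sequence $(\alpha_{N+k})_{k\in\N}$.

\smallskip
\begin{definition}[Excess and horizon]\label{def:horizon}
For $c\in\R$ and $a>0$, the \textit{excess} and the \textit{horizon} of $\alpha$ are, respectively,
\[
D_\alpha(c):=\sum_{k\in\N}\alpha_k(\alpha_k-c)_+,\qquad
\tau_\alpha(a):=\inf_{0<c<a}\frac{D_\alpha(c)}{a-c}.
\]
\stend
\end{definition}
\smallskip

Both functions are nonincreasing, finite on $(0,\infty)$, and unchanged if $\alpha$ is rearranged.

\subsection{System-theoretic definitions}

\begin{definition}[Stability and convergence]
The iteration \eqref{eq:mann} is \textit{stable} if $M_\alpha:=\sup_n\|\Phi_n\|<\infty$, and \textit{convergent} if $\Phi_nx$ converges in norm for every $x\in X$. The flow is \textit{stable} if $F:=\sup_{t\ge0}\|e^{-tB}\|<\infty$, and \textit{convergent} if $e^{-tB}x$ converges in norm as $t\to\infty$ for every $x\in X$. \stend
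\end{definition}
\smallskip

Convergence implies stability by the uniform boundedness principle. Moreover, limits lie in $\fix(A)$. For \eqref{eq:mann}, this follows on dividing $x(0)-x(n)=\sum_{k<n}\alpha_kBx(k)$ by $t_n$. For the flow, a limit is fixed by every $e^{-tB}$.

\subsection{Operator-theoretic definitions}

\begin{definition}[Strict pseudocontractiveness]\label{def:spc}
The operator $A$ is
\begin{itemize}
\item \textit{strictly pseudocontractive} (sPC) if, for some $a>0$, $A_a$ is nonexpansive in an equivalent norm, that is, $\sup_m\|A_a^m\|<\infty$;
\item \textit{sPC up to the horizon} $\tau_\alpha$ if the quantity
\[
K_\alpha:=\sup\left\{\|A_a^m\| \;\middle|\; a>0,\ m\in\N,\ ma\le\tau_\alpha(a)\right\}
\]
is finite. \stend
\end{itemize}
\end{definition}
\smallskip

In $\R^N$, the first notion is that of \cite{bfbg}, by Lemmas 3 and 5 there. The identity
\begin{equation}\label{eq:convex}
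A_a=\left(1-\tfrac ac\right)I+\tfrac acA_c
\end{equation}
shows that if $A_c$ is nonexpansive in some norm, then so is $A_a$ for all $a\in(0,c]$. Hence, $A$ is sPC when the iterations with small constant step $a$ are uniformly bounded for all time. The second notion asks for such a bound during the first $\tau_\alpha(a)/a$ steps only.

\smallskip
\begin{definition}[Ergodicity]
The operator $A$ is \textit{ergodic} if $\fix(A)+\ran(B)$ is dense in $X$. \stend
\end{definition}
\smallskip

If the flow is convergent, then $A$ is ergodic, because $x-e^{-tB}x\in\ran(B)$. If the flow is stable and $X$ is reflexive, then $A$ is ergodic by the mean ergodic theorem \cite[\S V.4]{en}.

\section{Main results: \\ Mann iterations on bounded linear operators}\label{sec:main}

We first separate stability from convergence. For a power-bounded $T$, the Katznelson--Tzafriri theorem \cite{kt} gives $\|T^n(I-T)\|\to0$ under a condition on the spectrum. With vanishing step sizes that are not square summable, stability alone is enough.

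\smallskip
\begin{proposition}[Stability versus convergence]\label{prop:stab}
Let $\alpha$ be a Mann sequence. The following are equivalent:
\begin{enumerate}[(i)]
\item the iteration \eqref{eq:mann} is stable, and the flow is convergent;
\item the iteration \eqref{eq:mann} is convergent.
\end{enumerate}
If $\sum_k\alpha_k^2<\infty$, the first requirement in (i) can be omitted. If $\sum_k\alpha_k^2=\infty$, stability implies $\|B\Phi_n\|\to0$, and the second requirement in (i) can be replaced by ergodicity of $A$, or omitted when $X$ is reflexive. \stend
\end{proposition}
\smallskip

The main difficulty is therefore to characterize stability. The next theorem does so in terms of time-invariant iterations.

\smallskip
\begin{theorem}[Mann iteration]\label{th:main}
Let $\alpha$ be a Mann sequence. The following are equivalent:
\begin{enumerate}[(i)]
\item $A$ is sPC up to the horizon $\tau_\alpha$, and the flow is convergent;
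\item the iteration \eqref{eq:mann} is convergent with the step sizes $\alpha^*$;
\item the iteration \eqref{eq:mann} is convergent with $\alpha$ and with every rearrangement of $\alpha$.
\end{enumerate}
If $\sum_k\alpha_k^2=\infty$, the second requirement in (i) can be replaced by ergodicity of $A$, or omitted when $X$ is reflexive. \stend
\end{theorem}
\smallskip

For instance, on a Hilbert space and with nonincreasing steps such that $\sum_k\alpha_k^2=\infty$, the Mann iteration converges if and only if $A$ is sPC up to the horizon $\tau_\alpha$. The steps may decay arbitrarily slowly and irregularly.

Behind Theorem \ref{th:main} are estimates whose constants depend neither on the space nor on its dimension. They also control the residual $x(n)-Ax(n)=B\Phi_nx(0)$. For nonexpansive mappings and $\alpha_k\le1$, the residual is known to be of order at most $(\sum_{k<n}\alpha_k(1-\alpha_k))^{-1/2}$ \cite{csv}. In the class of all linear operators for which \eqref{eq:mann} converges, the role of this sum is played by the dispersion of the step sizes,
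\[
\Delta_n:=\min_{c\in\R}\ \sum_{k<n}\alpha_k|\alpha_k-c| .
\]

\begin{theorem}[Overshoot and optimal rate]\label{th:quant}
Let $\alpha$ be a nonincreasing Mann sequence.
\begin{enumerate}[(i)]
\item If $\alpha_0b\le1/15$, then
\[
M_\alpha\le4K_\alpha^3,\qquad K_\alpha\le11M_\alpha^4,
\]
and $\sqrt{\Delta_n}\,\|B\Phi_n\|\le7K_\alpha^3$ for all $n$.
\item For any $\alpha_0$, stability implies $\sup_n\sqrt{\Delta_n}\,\|B\Phi_n\|<\infty$.
\item There is a diagonal operator on $\ell^2$, with $\alpha_0b\le1/15$, for which \eqref{eq:mann} is convergent and
$\|B\Phi_n\|\ge(4\Delta_n+450\alpha_0^2)^{-1/2}$ for all $n\ge1$. \stend
\end{enumerate}
\end{theorem}
\smallskip

For matrices, all Mann sequences give convergence for the same operators. In general, nonincreasing Mann sequences are ordered by their excess.

\smallskip
\begin{theorem}[Comparison of step sizes]\label{th:comp}
Let $\alpha$ and $\beta$ be nonincreasing Mann sequences. The following are equivalent:
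\begin{enumerate}[(i)]
\item $D_\beta(c)=O(D_\alpha(c))$ as $c\downarrow0$;
\item for every bounded linear operator on every Banach space, convergence with $\alpha$ implies convergence with $\beta$;
\item the same implication holds for every bounded diagonal operator on $\ell^2$. \stend
\end{enumerate}
\end{theorem}
\smallskip

We can now say precisely what is left of the equivalence in \cite[Th.~2]{bfbg}.

\smallskip
\begin{corollary}[Strict pseudocontractiveness]\label{cor:spc}
The following are equivalent:
\begin{enumerate}[(i)]
\item $A$ is sPC and ergodic;
\item the iteration \eqref{eq:mann} is convergent for every Mann sequence.
\end{enumerate}
However, for each single Mann sequence, there is an operator on $\ell^2$ that is not sPC and for which \eqref{eq:mann} is convergent. \stend
\end{corollary}
\smallskip

The implication (i) $\Rightarrow$ (ii) is essentially classical, cf.\ \cite{dotson,bbg}. To recover \cite[Th.~2]{bfbg}, recall from \cite[Lemma 5]{bfbg} that a matrix $A$ is sPC if and only if each eigenvalue of $B$ has positive real part or is zero and semi-simple, that is, if and only if the flow is convergent. The two directions then follow from Proposition \ref{prop:stab} and Corollary \ref{cor:spc}.

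Finally, for the usual step sizes, the condition reduces to one estimate on the flow, and no monotonicity is needed. This is a vanishing-step counterpart of the $O(t^{-1/2})$ estimate in \cite{dungey}.

\smallskip
\begin{assumption}[Regular sequence]\label{ass:reg}
There exist $C>0$ and $\theta\in[0,1)$ such that $S_\alpha(\lambda t)\le C\lambda^\theta(1+S_\alpha(t))$ for all $t\ge0$ and $\lambda\ge1$. \stend
\end{assumption}

\smallskip
\begin{theorem}[Regular step sizes]\label{th:flow}
Let $\alpha$ be a Mann sequence that satisfies Assumption \ref{ass:reg}. The following are equivalent:
\begin{enumerate}[(i)]
\item the flow is convergent, and
\begin{equation}\label{eq:flowrate}
\sup_{t\ge0}\ S_\alpha(t)\,\|Be^{-tB}\|^2<\infty;
\end{equation}
\item the iteration \eqref{eq:mann} is convergent.
\end{enumerate}
Without Assumption \ref{ass:reg}, (ii) still implies (i). \stend
\end{theorem}
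\smallskip

The converse can fail without Assumption \ref{ass:reg}, see Section \ref{sec:game}. If $\alpha_k\asymp(k+1)^{-p}$, then summing $\alpha_k$ and $\alpha_k^2$ gives
\begin{equation}\label{eq:power}
1+S_\alpha(t)\asymp
\begin{cases}
(1+t)^{\frac{1-2p}{1-p}} & \text{if } 0<p<\frac12,\\
\log(2+t) & \text{if } p=\frac12,\\
1 & \text{if } \frac12<p\le1,
\end{cases}
\end{equation}
so Assumption \ref{ass:reg} holds. On Hilbert spaces, we obtain a frequency-domain test in place of the eigenvalue test in \cite{bfbg}.

\smallskip
\begin{corollary}[Frequency-domain test]\label{cor:freq}
Let $X$ be a complex Hilbert space, $\alpha_k\asymp(k+1)^{-p}$ with $0<p<1/2$, and $q:=2(1-p)/(1-2p)$. The following are equivalent:
\begin{enumerate}[(i)]
\item the flow is stable, $\Lambda(B)\cap j\R\subseteq\{0\}$, and $\|(j\omega I+B)^{-1}\|=O(|\omega|^{-q})$ as $\omega\to0$;
\item the iteration \eqref{eq:mann} is convergent. \stend
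\end{enumerate}
\end{corollary}

\section{Operator-theoretic characterization of stability}\label{sec:tools}

We start with three averaging arguments. The operators $\Phi_n$ are the generalized Lototsky means of Jakimovski \cite{jak} applied to the powers of $A$, and the arguments are of the kind used for inclusion theorems in summability.

\smallskip
\begin{lemma}[Averaging]\label{lem:avg}
Let $\alpha$ be a Mann sequence.
\begin{enumerate}[(i)]
\item $F\le M_\alpha$, and if \eqref{eq:mann} is convergent, then so is the flow.
\item If $\alpha'$ is a tail of $\alpha$, then $M_\alpha<\infty$ if and only if $M_{\alpha'}<\infty$.
\item $M_\alpha\le M_{\alpha^*}$. \stend
\end{enumerate}
\end{lemma}
\smallskip

\begin{proof}
(i) Assume $M_\alpha<\infty$. Let $T_n$ be a sum of independent exponential random variables with means $\alpha_0,\dots,\alpha_{n-1}$. For $t\ge0$, set $r_n(t):=\mathbb P(T_n\le t)$ and $p_n:=r_n-r_{n+1}\ge0$. Then $r_0=1$, $r_{n+1}(0)=0$ and $\alpha_nr_{n+1}'=p_n$. By Markov's inequality,
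\[
r_n(t)\le e^t\,\E e^{-T_n}=e^t\textstyle\prod_{k<n}(1+\alpha_k)^{-1}\to0
\]
as $n\to\infty$. Thus, $\sum_np_n(t)=1$, uniformly for bounded $t$. Summation by parts gives
\begin{align*}
\sum_{n<N}p_n(t)\Phi_n&+r_N(t)\Phi_N\\
&=I+\sum_{n<N}r_{n+1}(t)(\Phi_{n+1}-\Phi_n)\\
&=I-B\int_0^t\sum_{n<N}p_n(u)\Phi_n\,du .
\end{align*}
As $N\to\infty$, we obtain the integral equation of the flow. Hence, $e^{-tB}=\sum_np_n(t)\Phi_n$ and $F\le M_\alpha$. For each $n$, $p_n(t)\to0$ as $t\to\infty$, so $\Phi_nx\to\bar x$ implies $e^{-tB}x\to\bar x$.

(ii) It suffices to delete one step. Let $Y_n:=\prod_{k=1}^{n-1}A_{\alpha_k}$, so that $\Phi_n=A_{\alpha_0}Y_n$ for $n\ge1$. If $(Y_n)$ is bounded, so is $(\Phi_n)$. Conversely, by \eqref{eq:convex},
\[
Y_{n+1}=\left(1-\tfrac{\alpha_n}{\alpha_0}\right)Y_n+\tfrac{\alpha_n}{\alpha_0}\Phi_n .
\]
For large $n$ we have $\alpha_n\le\alpha_0$, hence $\|Y_{n+1}\|\le\max\{\|Y_n\|,M_\alpha\}$.

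(iii) Sort $\alpha_0,\dots,\alpha_{n-1}$ as $\gamma_0\ge\dots\ge\gamma_{n-1}$, and let $\Phi_i^*$ be the products for $\alpha^*$. For $i\le k$, we have $\gamma_k\le\alpha_k^*\le\alpha_i^*$. By \eqref{eq:convex}, $A_{\gamma_k}\Phi_i^*$ is then a convex combination of $\Phi_i^*$ and $\Phi_{i+1}^*$. By induction on $k$, $\prod_{i<k}A_{\gamma_i}$ is a convex combination of $\Phi_0^*,\dots,\Phi_k^*$. For $k=n$, this product is $\Phi_n$.
\end{proof}

\smallskip
\begin{lemma}[Horizon]\label{lem:hor}
Let $\alpha,\beta$ be Mann sequences.
\begin{enumerate}[(i)]
\item For $a>0$ and $t\ge0$, we have $t\le\tau_\alpha(a)$ if and only if $S_{\alpha^*}(t)\ge at$.
\item If $D_\beta(c)=O(D_\alpha(c))$ as $c\downarrow0$ and $K_\alpha<\infty$, then $K_\beta<\infty$. \stend
\end{enumerate}
\end{lemma}
\smallskip

\begin{proof}
We can assume $\alpha=\alpha^*$.

(i) For $c>0$,
\[
D_\alpha(c)=\int_0^\infty(\alpha(u)-c)_+\,du\ge S_\alpha(t)-ct,
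\]
with equality for $c=\alpha(t)$. If $S_\alpha(t)\ge at$, the inequality gives $\tau_\alpha(a)\ge t$. If $S_\alpha(t)<at$, then $c:=\alpha(t)\le S_\alpha(t)/t<a$ and $D_\alpha(c)<(a-c)t$, so $\tau_\alpha(a)<t$.

(ii) Choose an integer $N\ge1$ and $\bar a\in(0,\alpha_0]$ with $D_\beta\le ND_\alpha$ on $(0,\bar a)$. Then $\tau_\beta\le N\tau_\alpha$ on $(0,\bar a]$. Let $ma\le\tau_\beta(a)$. If $a>\bar a$, then $\|A_a^m\|\le e^{mab}\le e^{b\tau_\beta(\bar a)}$. If $a\le\bar a$, then $S_\alpha(a)=\alpha_0a\ge a^2$, so $\tau_\alpha(a)\ge a$ by (i). Hence, $l:=\lfloor\tau_\alpha(a)/a\rfloor\ge\tau_\alpha(a)/(2a)$ and $m\le2Nl$. Splitting $A_a^m$ into $2N$ powers with exponent at most $l$ yields $\|A_a^m\|\le K_\alpha^{2N}$.
\end{proof}
\smallskip

For example, if $\alpha_k=(k+1)^{-p}$ with $0<p<1/2$, then \eqref{eq:power} and Lemma \ref{lem:hor}(i) show that the horizon consists of $\tau_\alpha(a)/a\asymp a^{-1/p}$ steps as $a\downarrow0$.

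The next lemma starts from the classical Weierstrass formula, which writes $e^{\sigma B^2/2}$ as a Gaussian average of the group $e^{-uB}$. The group may grow for $u<0$, so we shift the mean of the Gaussian.

\smallskip
\begin{lemma}[Gaussian smoothing]\label{lem:gauss}
Let the flow be stable, let $\sigma\ge0$, and let $W$ be an operator that commutes with $B$, with $\|W\|\le\sigma/4$. Then
\[
V:=\exp\left(-b\sigma B+\tfrac\sigma2B^2+B^2W\right)
\]
satisfies $\|V\|\le3F$ and $\sqrt\sigma\,\|BV\|\le6F$. \stend
\end{lemma}
\smallskip

\begin{proof}
Let $Z$ be a standard Gaussian variable. The monic Hermite polynomials satisfy $\E[\He_m(Z)^2]=m!$ and $\E[\He_m(Z)e^{zZ}]=z^me^{z^2/2}$. The latter is an identity of entire power series, so we can substitute $z=-\sqrt\sigma B$. With $U:=b\sigma+\sqrt\sigma Z$ and $V_0:=\exp(-b\sigma B+\frac\sigma2B^2)$, we get
\[
(-\sqrt\sigma B)^mV_0=\E\left[\He_m(Z)e^{-UB}\right].
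\]
For all real $u$, we have $\|e^{-uB}\|^2\le F^2+e^{-2bu}$. Moreover, $\E e^{-2bU}=1\le F^2$. By the Cauchy--Schwarz inequality,
\[
\sigma^{m/2}\|B^mV_0\|\le\sqrt2\,F\sqrt{m!}\,.
\]
Now expand $V=\sum_mW^mB^{2m}V_0/m!$, and use $\sqrt{(2m)!}\le2^mm!$ and $\sqrt{(2m+1)!}\le(m+1)2^mm!$. We obtain
\begin{align*}
\|V\|&\le\sqrt2\,F\textstyle\sum_m2^{-m}\le3F,\\
\sqrt\sigma\,\|BV\|&\le\sqrt2\,F\textstyle\sum_m(m+1)2^{-m}\le6F,
\end{align*}
as claimed.
\end{proof}
\smallskip

To compare different step sizes, we put them on a common time axis. From now on, $\delta:=1/(15b)$. For $a\in[0,\delta]$, let
\[
G(a):=-\sum_{i\ge1}\frac{a^{i-1}}{i}B^i,
\]
so that $G(0)=-B$ and $e^{aG(a)}=A_a$. Since $a\|G(a)\|\le-\log(1-ab)$,
\begin{equation}\label{eq:partial}
\|e^{uG(a)}\|\le\tfrac{15}{14}\qquad\text{for }0\le u\le a .
\end{equation}
Let $a,c\in[0,\delta]$. From the series, the bound $|c^{i-1}-a^{i-1}|\le(i-1)\delta^{i-2}|c-a|$ and $\sum_{i\ge1}15^{-i}=1/14$, we get
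\begin{align}
G(a)&=-B+B^2Q(a),\label{eq:Q}\\
G(a)-G(c)&=\tfrac{c-a}2B^2+B^2R(a,c),\label{eq:R}
\end{align}
where $Q(a)$ and $R(a,c)$ are power series in $B$ with
\[
\|Q(a)\|\le\tfrac{15}{28}a,\qquad\|R(a,c)\|\le\tfrac1{14}|c-a| .
\]
For a step function $f$ with values in $[0,\delta]$, define
\[
E_f(t):=\exp\int_0^tG(f(u))\,du .
\]
If all $\alpha_k\le\delta$, then $E_\alpha(t_n)=\Phi_n$ and, by \eqref{eq:partial},
\begin{equation}\label{eq:interp}
\sup_{t\ge0}\|E_\alpha(t)\|\le\tfrac{15}{14}M_\alpha .
\end{equation}

The next lemma is the key step. It transfers a bound from a profile $g$ to a profile $f$ that is smaller on average, but possibly not pointwise.

\smallskip
\begin{lemma}[Comparison of profiles]\label{lem:key}
Let the flow be stable, and let $f,g:[0,t]\to[0,\delta]$ be step functions such that
\[
\int_0^t|g-f|\le3\sigma,\qquad\text{where }\ \sigma:=\int_0^t(g-f).
\]
Then, with $\Gamma:=\sup_{0\le u\le t}\|E_g(u)\|$,
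\[
\|E_f(t)\|\le3F\Gamma,\qquad\sqrt\sigma\,\|BE_f(t)\|\le6F\Gamma .
\]
\stend
\end{lemma}
\smallskip

\begin{proof}
Since $0\le\sigma\le\delta t$, the time $t':=t-b\sigma$ lies in $[0,t]$. We apply \eqref{eq:R} on $[0,t]$ and then \eqref{eq:Q} on $[t',t]$:
\[
\int_0^tG(f)=\int_0^{t'}G(g)-b\sigma B+\tfrac\sigma2B^2+B^2W,
\]
where $W:=\int_0^tR(f,g)+\int_{t'}^tQ(g)$. We have
\[
\|W\|\le\tfrac3{14}\sigma+\tfrac{15}{28}\delta b\sigma=\tfrac14\sigma .
\]
All these operators commute. Therefore, $E_f(t)=E_g(t')V$ with $V$ as in Lemma \ref{lem:gauss}, and both bounds follow.
\end{proof}

\smallskip
\begin{lemma}[Residual of the flow]\label{lem:flow}
Let $\alpha$ be a Mann sequence. If \eqref{eq:mann} is stable, then the flow is stable and \eqref{eq:flowrate} holds. Under Assumption \ref{ass:reg}, the converse is true. \stend
\end{lemma}
\smallskip

\begin{proof}
Choose $N$ such that all terms of the tail $\alpha':=(\alpha_{N+k})_k$ are at most $\delta$.

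If \eqref{eq:mann} is stable, then $F$ and $M_{\alpha'}$ are finite by Lemma \ref{lem:avg}. Apply Lemma \ref{lem:key} with $f=0$ and $g$ the profile of $\alpha'$, so that $\sigma=S_{\alpha'}(t)$. By \eqref{eq:interp}, $S_{\alpha'}(t)\|Be^{-tB}\|^2$ is bounded. Since $S_\alpha(t)\le S_\alpha(t_N)+S_{\alpha'}(t)$ and $\|Be^{-tB}\|\le bF$, we obtain \eqref{eq:flowrate}.

For the converse, $C_1:=\sup_t(1+S_\alpha(t))\|Be^{-tB}\|^2$ is finite. For $m\ge1$, Assumption \ref{ass:reg} with $\lambda=2m$ gives
\begin{align*}
S_\alpha(t)^m\|B^{2m}e^{-tB}\|&\le\left(S_\alpha(t)\|Be^{-tB/(2m)}\|^2\right)^m\\
&\le\left(CC_1(2m)^\theta\right)^m .
\end{align*}
For $n\ge N$, \eqref{eq:Q} yields $\Phi_n=\Phi_Ne^{t_NB}\exp(-t_nB+B^2W_n)$, where $W_n:=\sum_{k=N}^{n-1}\alpha_kQ(\alpha_k)$ has norm at most $S_\alpha(t_n)$. Expanding $\exp(B^2W_n)$, we get
\[
\|\Phi_n\|\le\|\Phi_Ne^{t_NB}\|\Big(F+\sum_{m\ge1}\frac{(CC_1(2m)^\theta)^m}{m!}\Big).
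\]
The series converges because $\theta<1$ and $m!\ge(m/e)^m$.
\end{proof}
\smallskip

Lastly, for diagonal operators, stability is a matter of eigenvalue location.

\smallskip
\begin{lemma}[Diagonal operators]\label{lem:diag}
Let $\alpha$ be a nonincreasing Mann sequence, and let $B=\diag(z_i)$ be bounded on $\ell^2$, with $\re z_i>0$ for all $i$. Then \eqref{eq:mann} is convergent if and only if $\sup_i\nu_\alpha(z_i)<\infty$, where
\[
\nu_\alpha(z):=|z|^2D_\alpha\!\left(2\,\re z/|z|^2\right).
\]
\stend
\end{lemma}
\smallskip

\begin{proof}
Let $P_n(z):=\prod_{k<n}(1-\alpha_kz)$ and $c:=2\,\re z/|z|^2$. Then
\begin{equation}\label{eq:scalar}
|P_n(z)|^2=\prod_{k<n}\left(1+|z|^2\alpha_k(\alpha_k-c)\right).
\end{equation}
The factors are nonnegative, and those greater than $1$ come first. Hence, $\sup_n|P_n(z)|^2=\prod_k(1+|z|^2\alpha_k(\alpha_k-c)_+)$, which lies between $1+\nu_\alpha(z)$ and $e^{\nu_\alpha(z)}$. Since $\|\Phi_n\|=\sup_i|P_n(z_i)|$, the stated condition is equivalent to stability. If $c>0$, then \eqref{eq:scalar} also gives $P_n(z)\to0$, because $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Thus, $\Phi_nx\to0$ for every finitely supported $x$, and stability is equivalent to convergence.
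\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

We prove Theorem \ref{th:quant} before Theorem \ref{th:main}, which relies on it.

\subsection*{Proof of Proposition \ref{prop:stab} (Stability versus convergence)}

(ii) $\Rightarrow$ (i): This follows from the uniform boundedness principle and Lemma \ref{lem:avg}(i).

(i) $\Rightarrow$ (ii): Let the iteration be stable and fix $T>0$. For large $n$, let $m=m(n)$ be the largest index with $t_n-t_m\ge T$. As $n\to\infty$, we have $m\to\infty$, $t_n-t_m\to T$ and $\sum_{k=m}^{n-1}\alpha_k^2\to0$. By \eqref{eq:Q}, $\prod_{k=m}^{n-1}A_{\alpha_k}\to e^{-TB}$ in operator norm. Hence,
\begin{equation}\label{eq:shadow}
\|\Phi_n-\Phi_{m(n)}e^{-TB}\|\to0 .
\end{equation}
If $e^{-tB}x\to\bar x$, then $\bar x\in\fix(A)$. Applying \eqref{eq:shadow} to $x-\bar x$ gives
\[
\limsup_n\|\Phi_nx-\bar x\|\le M_\alpha\|e^{-TB}x-\bar x\| ,
\]
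and we let $T\to\infty$.

If $\sum_k\alpha_k^2<\infty$, then $S_\alpha$ is bounded. Thus, Assumption \ref{ass:reg} holds, and so does \eqref{eq:flowrate} for any stable flow. By Lemma \ref{lem:flow}, convergence of the flow implies stability of \eqref{eq:mann}.

If $\sum_k\alpha_k^2=\infty$ and \eqref{eq:mann} is stable, then by Lemma \ref{lem:flow} the flow is stable and $\|Be^{-tB}\|\to0$. By \eqref{eq:shadow}, $\limsup_n\|B\Phi_n\|\le M_\alpha\|Be^{-TB}\|$ for all $T$, so $\|B\Phi_n\|\to0$. Moreover, the flow converges on $\fix(A)+\ran(B)$. It is therefore convergent if and only if $A$ is ergodic, which is automatic when $X$ is reflexive. \prend

\subsection*{Proof of Theorem \ref{th:quant} (Overshoot and optimal rate)}

The function $S:=S_\alpha$ is concave. For $a>0$, the function $h(u):=S(u)-au$ is concave with $h(0)=0$. Its total variation on $[0,t]$ is therefore
\begin{equation}\label{eq:tv}
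\int_0^t|\alpha(u)-a|\,du=2\max_{[0,t]}h-h(t).
\end{equation}

(i) \textit{Bound on $K_\alpha$.} Assume $M_\alpha<\infty$, so that $F\le M_\alpha$ by Lemma \ref{lem:avg}(i). Let $m\ge1$ and $ma\le\tau_\alpha(a)$, and set $t:=ma/2$. By Lemma \ref{lem:hor}(i), $h(2t)\ge0$. Hence, $a\le\alpha_0\le\delta$ and $h\ge0$ on $[0,2t]$. For $u\in[0,t]$, the point $t$ is a convex combination of $u$ and $2t$, with weight at least $1/2$ on $u$. Thus, $h(u)\le2h(t)$, and the integral in \eqref{eq:tv} is at most $3h(t)$.

We can then apply Lemma \ref{lem:key} with $f\equiv a$, $g=\alpha(\cdot)$ and $\sigma=h(t)$. By \eqref{eq:interp}, $\|e^{tG(a)}\|\le\frac{45}{14}M_\alpha^2$. Since $A_a^m=(e^{tG(a)})^2$, we conclude that $\|A_a^m\|\le11M_\alpha^4$.

\textit{Bounds on $M_\alpha$ and on the residual.} Assume $K_\alpha<\infty$. For $t>0$ and large $m$, Lemma \ref{lem:hor}(i) gives $t\le\tau_\alpha(t/m)$. Since $A_{t/m}^m\to e^{-tB}$, it follows that $F\le K_\alpha$.

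Now let $n\ge1$, $t:=t_n$ and $a:=2S(t/2)/t\le\alpha_0$. Then $h(t/2)=0$, so $t/2\le\tau_\alpha(a)$. By \eqref{eq:partial}, $\|e^{uG(a)}\|\le\frac{15}{14}K_\alpha$ for $0\le u\le t/2$. By squaring,
\[
\|e^{uG(a)}\|\le\left(\tfrac{15}{14}K_\alpha\right)^2\qquad\text{for }0\le u\le t .
\]
Set $\sigma:=-h(t)=2S(t/2)-S(t)\ge0$. By concavity, $h\le0$ on $[t/2,t]$. For $u\in[0,t/2]$, concavity gives $0=h(t/2)\ge\lambda h(u)-(1-\lambda)\sigma$ with some $\lambda\in[1/2,1]$, so $h(u)\le\sigma$. Thus, the integral in \eqref{eq:tv} is at most $3\sigma$.

We apply Lemma \ref{lem:key} with the roles reversed, that is, with $f=\alpha(\cdot)$ and $g\equiv a$. It yields
\[
\|\Phi_n\|\le4K_\alpha^3,\qquad\sqrt\sigma\,\|B\Phi_n\|\le7K_\alpha^3 .
\]
Finally, $\sigma=\Delta_n$. Indeed, for every $c$,
\[
\int_0^t|\alpha-c|\ge\int_0^{t/2}(\alpha-c)+\int_{t/2}^t(c-\alpha)=\sigma,
\]
with equality for $c=\alpha(t/2)$.

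(ii) Let $\alpha':=(\alpha_{N+k})_k$ with $\alpha_N\le\delta$, and mark the corresponding quantities with a prime. By Lemma \ref{lem:avg}(ii) and part (i), $(1+\Delta_n')\|B\Phi_n'\|^2$ is bounded. For $n>N$, we have $\Phi_n=\Phi_N\Phi'_{n-N}$. We also have $\Delta_n\le\Delta'_{n-N}+\alpha_0t_N$, since the minimum in $\Delta'_{n-N}$ is attained in $[0,\alpha_0]$. The claim follows.

(iii) For $n\ge1$, let $c_n:=S(t_n)/t_n\in[\alpha_{n-1},\alpha_0]$. Since $\sum_{k<n}\alpha_k(\alpha_k-c_n)=0$,
\[
D_\alpha(c_n)=\sum_{k<n}\alpha_k(\alpha_k-c_n)_+=\sum_{k<n}\alpha_k(c_n-\alpha_k)_+ .
\]
The quantity $\sum_{k<n}\alpha_k|\alpha_k-c|$ dominates the first sum if $c\le c_n$, and the second if $c\ge c_n$. Hence, $D_\alpha(c_n)\le\Delta_n$.

Let $\rho_n:=(2\Delta_n+225\alpha_0^2)^{-1/2}$. As $c_n\rho_n\le1/15$, there is $z_n\in\mathbb C$ with $|z_n|=\rho_n$ and $\re z_n=c_n\rho_n^2/2$. For $B:=\diag(z_n)$, we have $\alpha_0b\le1/15$ and $\nu_\alpha(z_n)=\rho_n^2D_\alpha(c_n)\le1/2$. By Lemma \ref{lem:diag}, the iteration is convergent. By \eqref{eq:scalar},
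\begin{align*}
|P_n(z_n)|^2&\ge\prod_{k<n}\left(1-\rho_n^2\alpha_k(c_n-\alpha_k)_+\right)\\
&\ge1-\rho_n^2D_\alpha(c_n)\ge\tfrac12 .
\end{align*}
Therefore, $\|B\Phi_n\|\ge\rho_n/\sqrt2$, which is the stated bound. \prend

\subsection*{Proof of Theorem \ref{th:main} (Mann iteration)}

Let $\alpha'$ be a tail of $\alpha^*$ with $\alpha_0'\le\delta$. On $(0,\infty)$, the difference $D_\alpha-D_{\alpha'}$ is nonnegative and bounded, while $D_{\alpha'}(c)$ stays away from $0$ as $c\downarrow0$. Hence, $D_\alpha\asymp D_{\alpha'}$ near $0$. By Lemma \ref{lem:hor}(ii), Theorem \ref{th:quant}(i) and Lemma \ref{lem:avg}(ii), in this order,
\begin{align*}
K_\alpha<\infty&\iff K_{\alpha'}<\infty\\
&\iff M_{\alpha'}<\infty\iff M_{\alpha^*}<\infty .
\end{align*}
Now, (i) $\Leftrightarrow$ (ii) and the last assertion follow from Proposition \ref{prop:stab} applied to $\alpha^*$. If (ii) holds, then the flow is convergent, and the iteration is stable for every rearrangement by Lemma \ref{lem:avg}(iii). Thus, Proposition \ref{prop:stab} gives (iii). Lastly, (ii) is a special case of (iii). \prend

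\subsection*{Proof of Theorem \ref{th:comp} (Comparison of step sizes)}

(i) $\Rightarrow$ (ii) follows from Theorem \ref{th:main} and Lemma \ref{lem:hor}(ii), and (ii) $\Rightarrow$ (iii) is immediate.

(iii) $\Rightarrow$ (i): Suppose that (i) fails. Since $D_\alpha(c)$ stays away from $0$ as $c\downarrow0$, there are $c_i\in(0,1]$ such that $D_\beta(c_i)/(1+D_\alpha(c_i))\to\infty$. Choose $z_i$ with $|z_i|^2=1/(1+D_\alpha(c_i))\le1$ and $\re z_i=c_i|z_i|^2/2$. Then $\nu_\alpha(z_i)\le1$ and $\nu_\beta(z_i)\to\infty$. By Lemma \ref{lem:diag}, $B=\diag(z_i)$ contradicts (iii). \prend

\subsection*{Proof of Corollary \ref{cor:spc} (Strict pseudocontractiveness)}

(i) $\Rightarrow$ (ii): By \eqref{eq:convex}, all but finitely many $A_{\alpha_k}$ are nonexpansive in a common equivalent norm, so every Mann iteration is stable. Proposition \ref{prop:stab} with $\alpha_k=(k+1)^{-1/2}$ shows that the flow is convergent. The same proposition then applies to any Mann sequence.

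(ii) $\Rightarrow$ (i): The flow is convergent, so $A$ is ergodic. Suppose that $A$ is not sPC, and let $a_i:=\delta/i$ for $i\ge1$. Each $A_{a_i}$ is invertible and has unbounded powers. We can thus choose integers $m_i\ge1/a_i$, one after the other, such that $\|A_{a_1}^{m_1}\cdots A_{a_i}^{m_i}\|\ge i$. Repeating each $a_i$ exactly $m_i$ times gives a Mann sequence with an unstable iteration, a contradiction.

For the last assertion, by Theorem \ref{th:main} it suffices to treat a nonincreasing $\alpha$. Let $\beta_k:=\sqrt{\alpha_k}$. If $\alpha_k\le1$ and $c>0$, then $\beta_k(\beta_k-c)_+\ge(\alpha_k-c)_+$. Hence, for every $N$ with $\alpha_N\le1$,
\[
D_\alpha(c)\le S_\alpha(t_N)+\alpha_ND_\beta(c).
\]
As $c\downarrow0$, $D_\beta(c)\to\sum_k\alpha_k=\infty$, so $D_\alpha(c)/D_\beta(c)\to0$. By Theorem \ref{th:comp}, there is an operator on $\ell^2$ whose iteration converges with $\alpha$, but not with $\beta$. It is ergodic, hence it is not sPC by the first part. \prend

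\subsection*{Proof of Theorem \ref{th:flow} (Regular step sizes)}

By Proposition \ref{prop:stab}, (ii) holds if and only if the flow is convergent and \eqref{eq:mann} is stable. Both assertions now follow from Lemma \ref{lem:flow}. \prend

\subsection*{Proof of Corollary \ref{cor:freq} (Frequency-domain test)}

By Proposition \ref{prop:stab}, Lemma \ref{lem:flow} and \eqref{eq:power}, (ii) holds if and only if the flow is stable and $\|Be^{-tB}\|=O(t^{-1/q})$. This decay excludes nonzero imaginary points from $\Lambda(B)$, by the spectral mapping theorem. We can thus assume that the flow is stable and $\Lambda(B)\cap j\R\subseteq\{0\}$.

If $0\notin\Lambda(B)$, the flow is exponentially stable and both statements hold. Otherwise, we use a theorem of Batty, Chill and Tomilov \cite[Th.~7.6]{bct}. For a bounded semigroup $e^{-tB}$ on a Hilbert space with $\Lambda(B)\cap j\R=\{0\}$, and for $q\ge1$, it states that $\|e^{-tB}B(I+B)^{-1}\|=O(t^{-1/q})$ if and only if $\|(j\omega I+B)^{-1}\|$ is $O(|\omega|^{-q})$ as $\omega\to0$ and $O(1)$ as $|\omega|\to\infty$. Since $B$ is bounded, the condition at infinity holds, and the factor $(I+B)^{-1}$ does not affect the rate. \prend

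\section{Application to multi-agent linear systems}\label{sec:app}

\subsection{Consensus on signed rings of arbitrary size}

Consider $N\ge4$ agents on a ring, each with one cooperative and two antagonistic links. With indices modulo $N$, the dynamics are
\begin{equation}\label{eq:ring}
x(k+1)=x(k)-\alpha_kL_Nx(k),
\end{equation}
\[
(L_Nx)_i:=6(x_i-x_{i-1})-2(x_i-x_{i+1})-(x_i-x_{i-2}).
\]
The matrix $L_N$ is circulant. Its eigenvalues are the values at the multiples of $2\pi/N$ of the symbol
\[
z(\omega)=2(1-\cos\omega)^2+j(8\sin\omega-\sin2\omega).
\]
By \cite[Th.~2]{bfbg}, consensus is reached for every $N$ and every Mann sequence. Our results determine which step sizes keep the state of each agent bounded independently of $N$.

\smallskip
\begin{corollary}\label{cor:ring}
Let $\alpha_k\asymp(k+1)^{-p}$ with $0<p\le1$. There is a constant $C$ such that $\|x(k)\|_\infty\le C\|x(0)\|_\infty$ for all $N$, $k$ and $x(0)$ in \eqref{eq:ring} if and only if $p\ge1/3$. \stend
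\end{corollary}
\smallskip

\begin{proof}
Let $B:=\bigoplus_NL_N$ act on the $\ell^\infty$-direct sum of the spaces $(\R^N,\|\cdot\|_\infty)$. The bound in the statement is the stability of \eqref{eq:mann} for this $B$. We estimate the flow by a standard Fourier argument, cf.\ \cite{thomee}.

On $[-\pi,\pi]$, we have $|z|\asymp|\omega|$, $\re z\asymp\omega^4$ and $z'=6j+O(|\omega|^3)$. For $t\ge1$ and $l\in\{0,1\}$, let $\varphi(\omega):=z(\omega)^le^{-tz(\omega)}e^{j\lfloor6t\rfloor\omega}$, with Fourier coefficients $\varphi_i$. The last factor only shifts the coefficients, so $\|B^le^{-tB}\|\le\sum_i|\varphi_i|$. For some constants $C',c>0$,
\begin{align*}
|\varphi(\omega)|&\le C'|\omega|^le^{-ct\omega^4},\\
|\varphi'(\omega)|&\le C'\left(l+|\omega|^l(1+t|\omega|^3)\right)e^{-ct\omega^4}.
\end{align*}
With $\lambda:=t^{1/4}$, it follows that $\lambda\|\varphi\|_{L^2}+\|\varphi'\|_{L^2}=O(\lambda^{1/2-l})$. Since $\sum_{i\in\mathbb Z}(\lambda^2+i^2)^{-1}=O(1/\lambda)$, the Cauchy--Schwarz inequality and Parseval's identity give $\sum_i|\varphi_i|=O(\lambda^{-l})$. Hence, the flow is stable and $\|Be^{-tB}\|=O(t^{-1/4})$.

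Conversely, the eigenvalues of the matrices $L_N$ are dense in the range of $z$. Thus, $\|Be^{-tB}\|\ge|z(\omega)|e^{-t\,\re z(\omega)}$ for every $\omega$, and the choice $\omega=t^{-1/4}$ shows that $\|Be^{-tB}\|\asymp t^{-1/4}$ for $t\ge1$. By Lemma \ref{lem:flow}, stability holds if and only if $S_\alpha(t)=O(t^{1/2})$. By \eqref{eq:power}, this means $p\ge1/3$.
\end{proof}
\smallskip

At the threshold $\alpha_k=(k+1)^{-1/3}$, we have $\Delta_k\asymp k^{1/3}$ for large $k$. Theorem \ref{th:quant}(ii) then bounds the disagreement as $\|L_Nx(k)\|_\infty=O(k^{-1/6})\|x(0)\|_\infty$, uniformly in $N$.

\subsection{Two-player zero-sum linear-quadratic games: \\ Step-size thresholds for pseudo-gradient dynamics}\label{sec:game}

Two players choose real square-summable sequences $u$ and $v$. Their costs are $f_1$ and $f_2=-f_1$, where
\[
f_1(u,v):=\sum_{i\ge1}\left(\frac{u_iv_i}{i}+\frac{\epsilon_i}2(u_i^2-v_i^2)\right)
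\]
and $(\epsilon_i)$ is positive and bounded. In the variable $x:=u+jv\in\ell^2$, the pseudo-gradient $(\nabla_uf_1,\nabla_vf_2)$ is $Bx$, with $B=\diag(z_i)$ and $z_i:=\epsilon_i-j/i$. It is strictly monotone, and the flow converges to the unique Nash equilibrium $0$. The pseudo-gradient dynamics are \eqref{eq:mann} with $A=I-B$. For any finite truncation of the game, they converge with every Mann sequence. For the full game, there is a threshold.

\smallskip
\begin{corollary}\label{cor:game}
For the game above, the following hold.
\begin{enumerate}[(i)]
\item Let $\epsilon_i=i^{-q}$ with $q>2$, and $\alpha_k\asymp(k+1)^{-p}$ with $0<p\le1$. The dynamics are convergent if and only if $p\ge(q-2)/(2q-2)$.
\item Let $\epsilon_i=1/(i^2\log(i+1))$ and $\alpha_k=\gamma/\log(k+2)$ with $\gamma>0$. The dynamics are convergent if $\gamma<4$, and not convergent if $\gamma>4$. \stend
\end{enumerate}
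\end{corollary}
\smallskip

\begin{proof}
(i) For $t\ge1$, $\|Be^{-tB}\|=\sup_i|z_i|e^{-t\epsilon_i}\asymp t^{-1/q}$. By Theorem \ref{th:flow}, convergence is equivalent to $S_\alpha(t)=O(t^{2/q})$, and \eqref{eq:power} gives the threshold.

(ii) At most $e^{\gamma/c}$ steps exceed $c$, and each contributes at most $\alpha_0^2$ to $D_\alpha(c)$. For any $\eta>0$, at least $e^{\gamma/((1+\eta)c)}-2$ steps are no smaller than $(1+\eta)c$, and each contributes at least $\eta c^2$. Hence, $c\log D_\alpha(c)\to\gamma$ as $c\downarrow0$. Since $|z_i|^2\sim i^{-2}$ and $2\,\re z_i/|z_i|^2\sim2/\log i$, we get $\nu_\alpha(z_i)=i^{-2+\gamma/2+o(1)}$. The claim follows from Lemma \ref{lem:diag}.
\end{proof}
\smallskip

Part (ii) shows that Assumption \ref{ass:reg} cannot be dropped from Theorem \ref{th:flow}. Indeed, for nonincreasing $\alpha$, concavity gives $S_{\gamma\alpha}(t)=\gamma^2S_\alpha(t/\gamma)\asymp S_\alpha(t)$. Thus, \eqref{eq:flowrate} is insensitive to a constant factor in the step sizes, whereas convergence, and hence the horizon condition in Theorem \ref{th:main}, is not.

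\section{Conclusion and outlook}\label{sec:concl}

For ergodic operators on a Banach space, strict pseudocontractiveness characterizes convergence for all Mann sequences at once. For one nonincreasing sequence, the exact condition is strict pseudocontractiveness up to the horizon $\tau_\alpha$, together with convergence of the flow. The underlying estimates are dimension-free, give the optimal rate of the residual, and yield sharp step-size thresholds in networks and games.

One case is only partly settled. For a fixed non-monotone sequence that violates Assumption \ref{ass:reg}, Proposition \ref{prop:stab} still applies, Theorem \ref{th:main} gives a sufficient condition and Theorem \ref{th:flow} a necessary one, but we have no explicit condition that is both. We also do not know the best exponents of $K_\alpha$ and $M_\alpha$ in Theorem \ref{th:quant}(i).

\end{document}
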